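\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmin}{\rho_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Paying for Narrow Majorities: The Price of Accuracy in\\ Privacy-Preserving Data Collection with Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the market of Akbay, Wang and Zhang, in which a data collector pays $N$ privacy-aware users for reports about a binary state, and every user also sees noisy copies of her friends' signals. Their mechanism rewards agreement with the majority and supports a majority voting equilibrium in the large-population limit. We show that, when degrees are large enough for friends to outweigh a private signal, the error exponent of that equilibrium stays below the exponent $E_0$ of the raw signals however much is paid. We then design a mechanism that rewards agreement with a \emph{narrow} majority. For every prior, every bounded degree distribution and every $\eta>0$, it has an exact, strict majority voting equilibrium with error probability at most $e^{-N(E_0-\eta)}$, once $N$ exceeds a polynomial threshold. On $d$-regular graphs its payment is optimal up to the constant in the second-order term of its logarithm. For $e^{-ad}\le\eta\le a/d$, the least expected payment per user over all nonnegative mechanisms and all equilibria is $\gamma^d\exp(\Theta(\sqrt{d\ln(1/\eta)}))$, where $\gamma<1$ is the Bhattacharyya coefficient of one friend's signal. For $\eta\ge A/d$ it is zero. Here $a$ and $A$ are constants. The mechanism pays large prizes with small probability, and we show that this is necessary for large even $d$.
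\end{abstract}

\section{Introduction}

Platforms that gather ratings and opinions must compensate people for the privacy they give up. These people also talk to one another, so a person who is asked for her opinion can repeat what her friends think and reveal nothing of her own. Akbay, Wang and Zhang \cite{AWZ} modeled this situation as a Bayesian game. They designed a payment mechanism under which each user follows a generalized majority vote over her friends' signals, and they computed its cost.

In this work we ask which accuracies can be bought in that market, and at what price. We give a mechanism whose equilibrium has the same majority voting form, but is exact at finite population size and comes arbitrarily close to the best possible error exponent. On regular graphs its cost is exponentially small in the degree, and we prove a matching lower bound.

\subsection{Data Collection, Social Learning and Close Votes}

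Suppose that a platform pays each reviewer of a movie for agreeing with most other reviewers. A reviewer with many friends will nearly always side with them, and on a typical day the majority is right. The platform's error probability, however, is determined by atypical days, when the private opinions split almost evenly. On those days the platform needs the opinions themselves, and what it receives is a noisy summary of each circle of friends. Raising the reward does not help, because it does not change the weight that a reviewer gives to her friends.

Now suppose that the platform pays only when the other reviewers split by a prescribed small margin. A reviewer should then reason as if this had happened. Given such a split, her friends look almost like fair coins, while her own opinion, which is not part of the count, is as informative as before. She therefore uses her own opinion unless her friends are very lopsided. On a typical day they are very lopsided, so she seldom incurs a privacy cost and little compensation is needed.

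\subsection{Challenges}

The events that determine both the error and the payment have probability $e^{-\Theta(N)}$, so a central limit theorem does not describe them. Conditioning on such an event also affects the social graph. To verify an exact equilibrium, we need the conditional law of a user's type with small \emph{relative} error, for every type. Finally, a lower bound must cover asymmetric strategies and arbitrary payments. It cannot be reduced to mechanisms that pay according to the true state, because a user's type is correlated with the other reports even when the state is given.

\subsection{Relevant Work}

Markets for private data go back to \cite{GR}, and \cite{GLRS} combined them with peer prediction \cite{MRZ}. Wang, Ying and Zhang \cite{WYZ} let users choose their own local privacy levels. Without social learning, they showed that it is asymptotically optimal to imitate a genie who knows the state and pays for matching it.

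The closest work is \cite{AWZ}, which carries this design over to social learning. Its Theorem~2 states that a majority voting profile $\sigma^*$ is an equilibrium. The proof takes the maximum degree to be bounded and neglects, for large $N$, the dependence between a user's type and the others' majority given the state. For equal priors, Theorem~3 there computes the payment, and Propositions~3 and~4 give upper bounds on the least payment for an accuracy target. Accuracy is assessed through a Gaussian approximation of the Bhattacharyya distance, and no lower bound on payment is given. We know of no later improvement of these results.

Several ingredients of our design have precedents. Reasoning conditional on a close vote is central to strategic voting \cite{AB,FP}. Concentrating payments on rare, informative events is a classical idea in contract theory \cite{Mirrlees}, and it appears in peer prediction as a reward for unanimity \cite{JF}. When the outcome is eventually observed, rewards for correct minorities \cite{MH} and for pivotal votes \cite{WSP} have been studied as ways to improve collective accuracy. Small subsidies can restore efficient sequential learning \cite{BHJ}. Cheap shared signals in peer prediction have been handled by conditioning on them \cite{KS} or auditing them \cite{YZ}. Our collector observes neither the state, nor the shared signals, nor the graph. In the proofs we use switchings in the configuration model \cite{Wormald}, and we split off the input-independent part of a private channel as in \cite{BBGN}.

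\subsection{Summary of Main Results}

Let $E_0$ be the error exponent of a collector who sees all the private signals.
\begin{itemize}
\item For every $\eta>0$, the narrow-majority mechanism has a strict equilibrium of majority voting form with error at most $e^{-N(E_0-\eta)}$ and total expected payment $O(N)$ (Theorem~\ref{thm:main}). This holds for every prior and every bounded degree distribution. In contrast, $\sigma^*$ cannot approach $E_0$ when the copies are noisy and some users have enough friends to outweigh their own signal (Corollary~\ref{cor:ceiling}).
\item On $d$-regular graphs with noisy copies, accuracy is free until the gap $\eta$ is of order $1/d$. For smaller gaps, down to exponentially small ones, the least payment per user is $\gamma^d\exp(\Theta(\sqrt{d\ln(1/\eta)}))$ with an explicit $\gamma<1$ (Theorem~\ref{thm:price}). The payment per user in \cite{AWZ}, at a fixed privacy parameter, does not tend to zero with $d$.
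\item For large even $d$, no mechanism with total expected payment $O(N)$ and largest prize $e^{o(N)}$ reaches these accuracies (Proposition~\ref{prop:cap}).
\end{itemize}
Sections~2 and~3 describe the model and the game. Section~4 presents the mechanism, and Section~5 gives the limits on accuracy and payment. Section~6 lists what remains open. Proofs are in the appendices.

\section{System Model}

\subsection{Private Signal and Group Signals}

We use the model of \cite{AWZ}. The state $W\in\{0,1\}$ has a prior $\Pr_W$ with full support. Given $W$, the private signals $S_1,\dots,S_N\in\{0,1\}$ are independent, and each equals $W$ with probability $\theta_0\in(1/2,1)$.

The social graph is drawn from the configuration model, independently of the state and the signals. The degrees $D_i$ are i.i.d.\ with law $\rho$, conditioned on having an even sum (which we assume is possible). User $i$ owns $D_i$ half-edges, and the $n=\sum_iD_i$ half-edges are paired uniformly at random. Loops and parallel edges are kept. We assume that $\rho_0<1$ and that $\rho$ has finite support. We write $d$ and $\Delta$ for the smallest and largest possible degrees, and $\rmin$ for the smallest positive mass of $\rho$.

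The \emph{label} of a half-edge is its owner's signal. Let $\bar h$ be the partner of the half-edge $h$, and let $Y_h$ be the label of $\bar h$. The owner of $h$ receives a copy of $Y_h$, flipped by an independent noise bit with probability $\alpha\in[0,1/2)$. The copies received by user $i$ form her \emph{group signal} $C_i\in\{0,1\}^{D_i}$, whose sum is $F_i$. A copy equals $W$ with probability $\theta_1=\theta_0(1-\alpha)+(1-\theta_0)\alpha$. We set
\[
\ell_0=\ln\frac{\theta_0}{1-\theta_0},\qquad \ell_1=\ln\frac{\theta_1}{1-\theta_1},\qquad
E_0=-\ln\big(2\sqrt{\theta_0(1-\theta_0)}\big),\qquad \gamma=2\sqrt{\theta_1(1-\theta_1)}.
\]
Then
\begin{equation}\label{eq:lik}
\Pr(\mathbf S=\mathbf s\mid W=1)=2^{-N}e^{-NE_0}\exp\Big(\ell_0\sum_j(s_j-\tfrac12)\Big).
\end{equation}
For a group signal $c$ we write $k$ for its length, $f$ for its sum, and $z=2f-k$.

\subsection{Data Reporting Strategies and Payment Mechanism}

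The type of user $i$ is $(S_i,C_i)$. Her strategy $\sigma_i(x\mid s,c)$ gives the law of her report $X_i\in\{0,1,\bot\}$, where $\bot$ is non-participation. A mechanism pays her $R_i(\mathbf X)\ge0$. The collector sees only $\mathbf X$, and $P_e(\sigma)$ denotes the error probability of his MAP estimate of $W$.

\subsection{Data Privacy Model}

The privacy level of user $i$ at the group signal $c$ is
\[
\zeta_i(c)=\max_{x,s}\ \ln\frac{\sigma_i(x\mid s,c)}{\sigma_i(x\mid1-s,c)},\qquad 0/0=1 .
\]
Maximizing over sets of reports gives the same value. She incurs the cost $g(\zeta_i(C_i))$, where $g$ is convex, continuously differentiable and strictly increasing, with $g(0)=0$ and $g(\infty)=\infty$.

\section{Bayesian Game Formulation}

\begin{definition}
A profile $\sigma$ is a \emph{Bayesian-Nash equilibrium} (BNE) if each $\sigma_i$ maximizes $\E[R_i(\mathbf X)-g(\zeta_i(C_i))]$ given $\sigma_{-i}$. It is \emph{strict} if each $\sigma_i$ is the only maximizer.
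\end{definition}

Following \cite{AWZ}, a strategy is \emph{non-disclosive} (ND) at $c$ if $\zeta_i(c)=0$. It is a \emph{symmetric randomized response} (SR) of level $\xi$ if it reports $S_i$ with probability $e^\xi/(1+e^\xi)$ and $1-S_i$ otherwise. Define
\[
v_x(s)=\E\big[R_i(x,\mathbf X_{-i})\one\{S_i=s\}\mid C_i=c\big].
\]
A best response maximizes $\sum_{s,x}\sigma_i(x\mid s,c)v_x(s)-g(\zeta_i(c))$ separately for each $c$. We need the following form of the best-response analysis in \cite{WYZ,AWZ}. Appendix~A gives a short proof.

\begin{lemma}\label{lem:br}
Suppose that $v_\bot(s)=0$ and $v_0(s),v_1(s)>0$ for both $s$. Let $b_s=v_s(s)-v_{1-s}(s)$ and $J(\xi)=(b_0+b_1)/(1+e^\xi)+g(\xi)$.
\begin{enumerate}
\item[(a)] If $v_x(s)>v_{1-x}(s)$ for both $s$, the unique best response at $c$ is to report $x$.
\item[(b)] If $b_0,b_1>0$ and $\min_{\xi\ge0}J(\xi)<\min(b_0,b_1)$, the unique best response at $c$ is SR, and its level is the unique minimizer of $J$.
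\end{enumerate}
\end{lemma}

\section{Data Collector's Payment Mechanism}

Fix a target gap $\eta\in(0,1]$. Let $a>0$ be a sufficiently small constant, depending only on $\Pr_W,\theta_0,\alpha,\rho_0$, and put
\begin{equation}\label{eq:par}
r=\frac{a\eta\rmin^2}{\Delta^4},\qquad \delta=r^3,\qquad \epsilon=\ln\frac1\delta,\qquad
\tau=\big\lceil16(\Delta-d)+4\sqrt{\Delta\epsilon}\big\rceil .
\end{equation}
Throughout this section we assume that $N\ge r^{-4}$.

\subsection{Users as Local Data Curators}

\begin{definition}
The class $\Sigma$ consists of the symmetric profiles of the following form. A user reports $1$ if $f>k/2+\tau$ and reports $0$ if $f<k/2-\tau$. In the remaining \emph{window} she plays SR with a finite level $\xi(k,f)\ge\epsilon$.
\end{definition}

These are majority voting profiles in the sense of \cite[Definition~5]{AWZ}. The difference lies in the window. For $\sigma^*$ its half-width is at most $\ell_0/(2\ell_1)$, whatever the payment \cite[Proposition~1]{AWZ}. Here it is wide enough to contain nearly all users when the signals split evenly.

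\subsection{Data Collector as Fusion Center}

The reports are dependent through the graph. The next lemma, proved in Appendix~B, compares the graph with independent sampling at the scale of large deviations.

\begin{lemma}\label{lem:count}
Fix the degrees and the signals, and let $qn$ half-edges have label $1$. Call $y\in\{0,1\}^n$ \emph{feasible} if it has $qn$ ones, an even number of which are on half-edges with label $1$.
\begin{enumerate}
\item[(a)] Every feasible $y$ has $\Pr(\mathbf Y=y)\ge2^{-n}(n+1)^{-2}$.
\item[(b)] If $\varphi\ge0$ is a function of $\mathbf Y$ and independent randomness, then $\E\varphi\le(n+1)^{3/2}(\E_q\varphi^2)^{1/2}$. Here $\E_q$ treats the $Y_h$ as i.i.d.\ Bernoulli$(q)$ variables.
\end{enumerate}
\end{lemma}

Part (b) shows that the wide window loses almost nothing in accuracy (Appendix~C).

\begin{proposition}\label{prop:acc}
For every $\sigma\in\Sigma$, the majority of the reports fails to equal $W$ with probability at most $e^{-N(E_0-\eta)}$.
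\end{proposition}

\subsection{Payment Mechanism Design}

We want a private signal to weigh as much as $2\tau+\frac12$ copies. Accordingly, define a reduced signal quality $\theta_*$ and a vote margin $m$ by
\[
\ell_*=\frac{\ell_0}{2\tau+1/2},\qquad \theta_*=\frac{e^{\ell_*}}{1+e^{\ell_*}},\qquad m=\frac{\theta_*-1/2}{1-2\alpha}.
\]
Let
\[
\psi(t)=e^{-\Lambda|t-N(1/2+m)|},\qquad \Lambda=2\ell_0+1,\qquad Z=g'(\epsilon)\,\gamma^d\,e^{2\epsilon+\ell_1\tau}.
\]
For $\sigma\in\Sigma$, the \emph{narrow-majority mechanism} $\mathbf R^\sigma$ works as follows.
\begin{enumerate}
\item A user who does not participate is paid nothing.
\item For $x\in\{0,1\}$, the collector counts $K_i^x=|\{j\ne i:X_j=x\}|$.
\item A user who reports $x$ is paid $Z\psi(K_i^x)/\Psi_x$, where the constant $\Psi_x=\E_\sigma\psi(K_i^x)$ is announced in advance.
\end{enumerate}
The profile enters the mechanism only through the two numbers $\Psi_0$ and $\Psi_1$.

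A user values the report $x$ according to the probability measure $\nu^x$ that has density $\psi(K_i^x)/\Psi_x$ with respect to $\Pr_\sigma$. Our main technical result identifies the law of her type under this measure. Her own signal keeps its quality $\theta_0$, while the quality of her copies drops from $\theta_1$ to $\theta_*$.

\begin{lemma}\label{lem:tilt}
For every $\sigma\in\Sigma$ and every type $(s,c)$,
\[
\nu^1(S_i=s,C_i=c)=\big(1+O(\sqrt r)\big)\,\rho_k\,\Pr(S_i=s\mid W=1)\,\theta_*^{f}(1-\theta_*)^{k-f}.
\]
The same holds for $\nu^0$ with the roles of $0$ and $1$ exchanged. The implied constant depends only on $\Pr_W,\theta_0,\alpha,\rho_0$.
\end{lemma}

The proof is in Appendix~D.

\subsection{Data Reporting Strategies at BNE}

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1]$, take the parameters \eqref{eq:par}, and let $N\ge r^{-4}$. There is a majority voting profile $\sigma\in\Sigma$ that is a strict BNE of $\mathbf R^\sigma$. It satisfies
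\[
P_e(\sigma)\le e^{-N(E_0-\eta)}\qquad\text{and}\qquad
\sum_{i=1}^N\E_\sigma R_i^\sigma(\mathbf X)\le2N\,g'(\epsilon)\,\gamma^d\,e^{2\epsilon+\ell_1\tau}.
\]
\end{theorem}

The proof is in Appendix~E. For fixed $\rho$ and $\eta$ the payment is $O(N)$. Since no limit is taken, the degrees may also grow with $N$. For example, take $g(\zeta)=\zeta^2$, a $d$-regular graph with $2\ln N/\ln(1/\gamma)\le d\le N^{1/25}$, and $\eta=d^{-2}$. Then the \emph{total} expected payment tends to zero.

\section{The Impact of Social Learning}

In this section $\alpha>0$, the law $\rho$ is fixed, and $N\to\infty$. The letters $a$ and $A$ denote positive constants that may change from one statement to the next.

\subsection{Payment vs.\ Accuracy}

Let $\mathcal L(\mathcal P_e)$ be the infimum of $\sum_i\E_\sigma R_i(\mathbf X)$ over all nonnegative mechanisms and all their equilibria $\sigma$, symmetric or not, with $P_e(\sigma)\le\mathcal P_e$. This is the design problem of \cite[Section~5.1]{AWZ} with its original constraint on the error probability.

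Accuracy is limited by how much the users disclose when their group signals are \emph{uniformly} distributed. Define the \emph{erasure rate}
\[
u(\sigma)=\frac1N\sum_{i=1}^N\sum_k\rho_k\,2^{-k}\sum_{c\in\{0,1\}^k}e^{-\zeta_i(c)} .
\]

\begin{theorem}\label{thm:conv}
There is $a>0$, depending only on $\theta_0$ and $\alpha$, such that uniformly over all profiles $\sigma$,
\[
P_e(\sigma)\ge\exp\Big(-N\Big[E_0-a\min\Big\{u(\sigma),\frac{\E_\rho[D]}{\Delta^2}\Big\}\Big]-o(N)\Big).
\]
\end{theorem}

The proof is in Appendix~F. The profile $\sigma^*$ is ND whenever $|z|>\ell_0/\ell_1$. Hence $u(\sigma^*)\ge\rho_\Delta2^{-\Delta}$ if $\Delta>\ell_0/\ell_1$, and $u(\sigma^*)\ge1-O(d^{-1/2})$ on $d$-regular graphs. This gives the following.

\begin{corollary}\label{cor:ceiling}
If $\Delta>\ell_0/\ell_1$, there is $\eta_0>0$ such that $P_e(\sigma^*)\ge e^{-N(E_0-\eta_0)-o(N)}$ for every value of the design parameter of \cite{AWZ}. On $d$-regular graphs with $d$ large, one can take $\eta_0=a/d$.
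\end{corollary}

Thus, for $\eta<\eta_0$, Theorem~\ref{thm:main} buys an accuracy that $\sigma^*$ does not give at any price. Since $\sigma^*$ is also the equilibrium of the genie-aided mechanism of \cite{AWZ}, paying for agreement with the true state would not help.

\subsection{Bounds on Payment}

\begin{theorem}\label{thm:price}
Let every user have degree $d$, and suppose that $g'(\zeta)\le e^{O(\zeta)}$ as $\zeta\to\infty$. There are $a,A>0$, depending only on $\Pr_W,\theta_0,\alpha,g$, such that the following holds for $\mathcal P_e=e^{-N(E_0-\eta)}$ and all sufficiently large $N$.
\begin{enumerate}
\item[(i)] If $\eta\ge A/d$, then $\mathcal L(\mathcal P_e)=0$.
\item[(ii)] If $e^{-ad}\le\eta\le a/d$, then
\[
\gamma^d\,e^{a\sqrt{d\ln(1/\eta)}}\ \le\ \frac{\mathcal L(\mathcal P_e)}N\ \le\ \gamma^d\,e^{A\sqrt{d\ln(1/\eta)}} .
\]
\item[(iii)] If $\eta<0$, no profile meets the target.
\end{enumerate}
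\end{theorem}

The proof is in Appendix~G. The narrow-majority mechanism attains the upper bound in (ii).

\emph{Remark.} With equal priors and privacy parameter $\epsilon_0$, the payment in \cite[Theorem~3]{AWZ} is at least $2g'(\epsilon_0)/(2\theta_0-1)$ per user, for every $d$. For fixed $\epsilon_0$ and large $d$, Theorem~\ref{thm:main} with $\eta=d^{-2}$ has a strictly better error exponent and pays $\gamma^{(1+o(1))d}$ per user.

Our mechanism is cheap in expectation, which is what matters to the risk-neutral participants of this model. Its largest prize, however, is exponential in $N$. The last result shows that such prizes are needed (Appendix~H).

\begin{proposition}\label{prop:cap}
There is $a>0$ such that the following holds on $d$-regular graphs, for every even $d\ge1/a$. If $\max_{i,\mathbf x}R_i(\mathbf x)\le e^{o(N)}$ and $\sigma$ is a BNE with total expected payment $O(N)$, then $P_e(\sigma)\ge e^{-N(E_0-a/d)-o(N)}$.
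\end{proposition}

\section{Conclusion and Future Work}

By choosing the vote margin at which he pays, the collector controls how much weight users give to their friends. This makes every error exponent below $E_0$ attainable in an exact equilibrium. On regular graphs it does so at the optimal exponential rate in the degree.

Several questions remain. We have not determined the constants in Theorem~\ref{thm:price}, nor the price of accuracy for widely spread degrees, where our upper bound carries a factor $e^{O(\Delta-d)}$. Growing degrees are covered only under the condition $N\ge r^{-4}$, which does not include every distribution allowed by \cite[Assumption~1]{AWZ}. As in \cite{AWZ}, we do not claim that the equilibrium is unique, and we do not charge users for what their reports reveal about their friends.

\appendix

\section{Proof of Lemma 1}

In (a), reporting $x$ uniquely maximizes the payment and has no privacy cost.

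For (b), replacing $\bot$ by $1$ raises the payment and does not raise the privacy level, so a best response never uses $\bot$. Let $p_s=\sigma_i(1\mid s,c)$. The user minimizes $b_1(1-p_1)+b_0p_0+g(\zeta)$. A pair $(p_1,p_0)$ of finite level $\zeta$ is a convex combination of $(0,0)$, $(1,1)$, $(1-t,t)$ and $(t,1-t)$, where $t=e^\zeta/(1+e^\zeta)$. Its loss is the same convex combination of
\[
b_1+g(\zeta),\qquad b_0+g(\zeta),\qquad (b_0+b_1)t+g(\zeta),\qquad J(\zeta).
\]
The first three are at least $\min(b_0,b_1)>\min J$. The function $J$ is strictly convex on $[0,\infty)$ and tends to infinity. So the loss equals $\min J$ only for SR at the unique minimizer of $J$. \qed

\section{Proof of Lemma 2}

Let $n_1=qn$ and $n_0=n-n_1$. Only feasible vectors can occur. For a feasible $y$, classify each half-edge $h$ by its label and $y_h$. The classes $00,11,01,10$ have sizes $2i,2j,l,l$ for some integers with $i+j+l=n/2$. A pairing produces $y$ exactly when it pairs each of the first two classes internally and pairs the last two with each other. Hence
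\[
\Pr(\mathbf Y=y)=\frac{(2i-1)!!\,(2j-1)!!\;l!}{(n-1)!!}.
\]
Put $w_i=\binom{2i}{i}4^{-i}\in[1/(2i+1),1]$. Then $(2i-1)!!=2^ii!\,w_i$ and $((2i-1)!!)^2=(2i)!\,w_i$.

The first identity gives
\[
\Pr(\mathbf Y=y)\ge(n+1)^{-2}\Big[2^l\binom{n/2}{i,j,l}\Big]^{-1}\ge(n+1)^{-2}(1+1+2)^{-n/2},
\]
which is (a).

The second identity gives $\Pr(\mathbf Y=y)^2\le(n+1)(2i)!(2j)!(l!)^2/n!$. There are $\binom{n_0}{l}\binom{n_1}{l}$ feasible vectors for each of the at most $n+1$ possible values of $l$. Therefore
\[
\sum_y\Pr(\mathbf Y=y)^2\le(n+1)^2\Big/\binom n{n_1}.
\]
Since $n_1$ is a mode of the Binomial$(n,q)$ law, every feasible $y$ has $\Pr_q(y)\ge1/((n+1)\binom n{n_1})$. Thus $\sum_y\Pr(\mathbf Y=y)^2/\Pr_q(y)\le(n+1)^3$, and (b) follows from the Cauchy--Schwarz inequality. \qed

\section{Proof of Proposition 1}

In Appendices C--E, implied constants depend only on $\Pr_W,\theta_0,\alpha,\rho_0$, and $a$ is chosen last. From \eqref{eq:par} and $N\ge r^{-4}$ we have
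\[
\delta N\ge\max\{1/r,N^{1/4}\},\qquad \Delta\le r^{-1/4},\qquad \Delta^2r/\rmin\le\sqrt r .
\]
Also $m=\Theta(1/\tau)$, $\tau^2\ge16\Delta\epsilon$ and $\tau=O(\Delta+\epsilon)$. By taking $a$ small we can therefore make $m$ and $\tau\sqrt r$ as small as we wish, and ensure that
\[
\tau\ge32,\qquad 8m\Delta\le\tau,\qquad r\le m\le\theta_0-\tfrac12 .
\]

Realize the randomized responses with independent uniform variables $U_j\in[0,1]$. A user in the window reports $1-S_j$ exactly when $U_j\le1/(1+e^{\xi})$, and this threshold is at most $\delta$. Let $B^-$ count the users with $U_j\le\delta$ or $F_j-D_j/2<-3\tau/4$. Let $B^+$ count those with $U_j\le\delta$ or $F_j-D_j/2>3\tau/4$. Write $T=\sum_jS_j$ and $p=T/N$. Then
\begin{equation}\label{eq:sand}
T-B^-\le\sum_jX_j\le T+B^+ .
\end{equation}

Let $q$ be as in Lemma~\ref{lem:count}, with $q=p$ if $n=0$. We have $\Delta|q-p|\le2(\Delta-d)$. This is trivial if $d\le\Delta/2$. Otherwise it follows from $n(q-p)=\sum_j(D_j-d)(S_j-p)$ and $n\ge Nd$.

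Suppose that $p\ge\frac12-2m$. Then $\Delta(\frac12-q)\le\tau/2$. Under $\E_q$ the $F_j$ are independent binomial variables with means at least $D_j/2-\tau/2$. By Hoeffding's inequality, each user is counted in $B^-$ with probability at most $\delta+e^{-\tau^2/(8\Delta)}\le2\delta$. Lemma~\ref{lem:count}(b) bounds the conditional mean of $e^{tB^-}$ by $(n+1)^{3/2}\exp(\delta e^{2t}N)$. The same argument applies to $B^+$. Thus, for $0\le t=O(1)$,
\begin{equation}\label{eq:mgf}
\begin{aligned}
\E[e^{tB^-}\mid W,\mathbf S,\mathbf D]&\le e^{O(\delta N)}&&\text{if }p\ge\tfrac12-2m,\\
\E[e^{tB^+}\mid W,\mathbf S,\mathbf D]&\le e^{O(\delta N)}&&\text{if }p\le\tfrac12+2m .
\end{aligned}
\end{equation}

It follows that
\[
\Pr\Big(\sum_jX_j\le N/2\ \Big|\ W,\mathbf S,\mathbf D\Big)\le e^{-\ell_0(T-N/2)+O(\delta N)} .
\]
For $T<N/2$ this is trivial. For $T\ge N/2$ it follows from \eqref{eq:sand}, \eqref{eq:mgf} and Markov's inequality. Averaging with \eqref{eq:lik} bounds the error given $W=1$ by $e^{-NE_0+O(\delta N)}\le e^{-N(E_0-\eta)}$. The case $W=0$ is symmetric. \qed

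\section{Proof of Lemma 3}

Exchanging the names $0$ and $1$ preserves $\Sigma$, so it suffices to treat $\nu=\nu^1$. Write $K=K_i^1$, $p_0=\frac12+m$ and $B=B^++B^-$. Fix $k$ with $\rho_k>0$ and let $\nu_k=\nu(\cdot\mid D_i=k)$. An outcome $\omega$ consists of the state, the degrees, the signals, the pairing, the noise bits and the $U_j$. Each noise bit is attached to the half-edge that receives the copy.

Call user $j$ \emph{safe} if $U_j>\delta$ and $|F_j-D_j/2|\le7\tau/8$. Call her \emph{very safe} if $U_j>\delta$ and $|F_j-D_j/2|\le3\tau/4$. At most $B$ users are not very safe. If $F_j-D_j/2$ changes by at most $\tau/8$, then a very safe user remains safe, and a safe user still reports $S_j$.

\medskip\noindent\textbf{(I) The population under $\nu_k$.}
Let $\mathcal T$ be the event that all of the following hold:
\begin{itemize}
\item $W=1$ and $|p-p_0|\le r$;
\item for each $k'$, the number of users of degree $k'$ is within $rN$ of $\rho_{k'}N$;
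\item $|q-p|\le r$;
\item $B\le rN$.
\end{itemize}
The second condition implies $n=\Omega(N)$. We claim that
\begin{equation}\label{eq:typ}
\nu_k(\mathcal T^c)\le e^{-1/r}.
\end{equation}
All probabilities in this step are conditional on $D_i=k$.

Let $I_w(x)$ be the relative entropy of Bernoulli$(x)$ from the law of a signal given $W=w$. It is convex, $|I_w'(p_0)|\le2\ell_0$, and $I_0(p_0)=I_1(p_0)+2m\ell_0$. The Chernoff bound and $\Lambda=2\ell_0+1$ give
\begin{equation}\label{eq:up}
\psi(t)\Pr(T=t\mid W=w)\le\exp\big(-NI_w(p_0)-|t-Np_0|\big).
\end{equation}
By \eqref{eq:sand}, we have $\psi(K)\le\psi(T)e^{\Lambda(B^-+1)}$ when $p\ge p_0$, and $\psi(K)\le\psi(T)e^{\Lambda B^+}$ when $p\le p_0$. So \eqref{eq:mgf} gives, for all signals and degrees,
\begin{equation}\label{eq:up2}
\E[\psi(K)\mid W,\mathbf S,\mathbf D]\le\psi(T)e^{O(\delta N)} .
\end{equation}

When $|p-p_0|\le r$, both lines of \eqref{eq:mgf} apply, and by Cauchy--Schwarz the same bound holds for $e^{tB}$. Now restrict to $W=1$ and $T=\lceil Np_0\rceil$, an event of probability at least $e^{-NI_1(p_0)-O(\ln N)}$. Since $\E e^{-\Lambda B}\ge1/\E e^{\Lambda B}$, we obtain
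\begin{equation}\label{eq:low}
\E\psi(K)\ge e^{-NI_1(p_0)-O(\delta N)} .
\end{equation}

We compare \eqref{eq:up} and \eqref{eq:up2} with \eqref{eq:low}, according to the first condition of $\mathcal T$ that fails. Each case has $\nu_k$-probability at most $e^{O(\delta N)}$ times the factor listed below.
\begin{itemize}
\item If $W=0$ or $|p-p_0|>r$, the factor is $e^{-\Omega(rN)}$, by \eqref{eq:up}.
\item For the degree counts it is $e^{-\Omega(r^2N)}$, by Hoeffding's inequality. The degrees are independent of $(W,\mathbf S)$, and the parity condition on them has probability at least $\rmin$.
\item For $|q-p|>r$ it is $e^{-\Omega(r^2N/\Delta^2)}$. Given $W$, $T$ and the degrees, the users with signal $1$ form a uniform $T$-subset, so Hoeffding's inequality for sampling without replacement applies \cite{Hoeffding}.
\item For $B>rN$ it is $e^{-rN}$, because $\psi(K)\one\{B>rN\}\le\psi(T)e^{\Lambda+(\Lambda+1)B-rN}$.
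\end{itemize}
Since $r^2/\Delta^2\ge\delta/a$, the total is at most $e^{-\delta N}\le e^{-1/r}$ for small $a$. This proves \eqref{eq:typ}.

\medskip\noindent\textbf{(II) Friends are safe.}
Let $h_1,\dots,h_k$ be the half-edges of $i$. Fix $l\le k$ and an event
\[
\mathcal E=\{S_i=s,\ Y_{h_1}=y_1,\dots,Y_{h_{l-1}}=y_{l-1}\}.
\]
We assume that $\nu_k(\mathcal E)\ge4^{-(l-1)}\nu_k(S_i=s)$, which step (III) verifies by induction on $l$. Flipping $S_i$ changes the probability of an outcome by a factor at most $e^{\ell_0}$, and changes $K$ by at most $\Delta$. Hence $\nu_k(\mathcal E)\ge e^{-O(\Delta)}$, and \eqref{eq:typ} gives $\nu_k(\mathcal T^c)\le r\,\nu_k(\mathcal E)$.

Given $\omega$, draw a half-edge $h\ne h_l$ uniformly. We use $\Pr$ and $\nu_k$ also for the resulting laws of $(\omega,h)$. Let $\omega'$ be obtained by replacing the pairs $\{h_l,\bar h_l\},\{h,\bar h\}$ with $\{h_l,h\},\{\bar h_l,\bar h\}$. If $h=\bar h_l$, nothing changes. The \emph{switching} $(\omega,h)\mapsto(\omega',\bar h_l)$ is an involution that preserves $\Pr$. It changes each $F_j$ by at most $4\le\tau/8$ and changes $K$ by at most $3$. So it changes $\nu_k$-weights by a factor at most $e^{3\Lambda}$.

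Call a half-edge \emph{risky} if its owner is $i$, is a friend of $i$, or is not very safe. On $\mathcal T$, the risky half-edges form a fraction $O(\Delta r)$ of all half-edges. Let $\mathcal J_l$ be the event that the owner of $\bar h_l$ is $i$, or has a second edge to $i$, or is not safe.

Take $\omega\in\mathcal E\cap\mathcal J_l\cap\mathcal T$. For at least a third of the choices of $h$, neither $h$ nor $\bar h$ belongs to $i$, and $\bar h$ has label $s$. For these choices $\omega'\in\mathcal E$. Indeed, another half-edge of $i$ changes partner only if it formed a loop with $h_l$, and then its partner has label $s$ both before and after. Moreover, $\bar h_l$ is risky in $\omega'$ in each of the three cases that define $\mathcal J_l$. Therefore
\[
\tfrac13\,\nu_k(\mathcal E\cap\mathcal J_l\cap\mathcal T)\le e^{3\Lambda}\,\nu_k(\omega\in\mathcal E,\ h\text{ is risky})=O(\Delta r)\,\nu_k(\mathcal E),
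\]
and so
\begin{equation}\label{eq:J}
\nu_k(\mathcal J_l\mid\mathcal E)=O(\Delta r).
\end{equation}

\medskip\noindent\textbf{(III) The friends' signals.}
Let $\mathcal G$ be the set of pairs $(\omega,h)$ with $\omega,\omega'\in\mathcal E$ and $K(\omega)=K(\omega')$. The switching maps $\mathcal G$ to itself and preserves $\nu_k$ there. It exchanges $Y_{h_l}$ with the label of $h$. Hence
\[
\nu_k(\mathcal G,\ Y_{h_l}=1)=\nu_k(\mathcal G,\ h\text{ has label }1).
\]
Suppose that $\omega\in\mathcal E\setminus\mathcal J_l$ and that neither $h$ nor $\bar h$ is risky. Then $\bar h_l,h,\bar h$ all belong to safe users other than $i$, and so $(\omega,h)\in\mathcal G$. By \eqref{eq:J}, $\nu_k(\mathcal G\mid\mathcal E)=1-O(\Delta r)$. On $\mathcal T$, a fraction $p_0+O(r)$ of the choices of $h$ have label $1$. Thus
\[
\nu_k(Y_{h_l}=1\mid\mathcal E)=p_0+O(\Delta r).
\]
This lies in $[1/4,3/4]$, which completes the induction.

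The noise bits of $h_1,\dots,h_k$ do not affect $K$. Under $\nu_k$ they therefore keep their law and remain independent of everything else. Since $\alpha+(1-2\alpha)p_0=\theta_*$, multiplying over $l$ and applying the noise gives
\begin{equation}\label{eq:C}
\nu_k(C_i=c\mid S_i=s)=\big(1+O(\Delta^2r)\big)\theta_*^f(1-\theta_*)^{k-f}.
\end{equation}

\medskip\noindent\textbf{(IV) The private signal.}
By \eqref{eq:J} with $l=1$ and the symmetry among the half-edges of $i$,
\begin{equation}\label{eq:allJ}
\nu_k(\mathcal J_1\cup\dots\cup\mathcal J_k\mid S_i=s)=O(\Delta^2r).
\end{equation}
Let $\mathcal H$ be the event that $W=1$ and that flipping $S_i$ does not change $K$. If no $\mathcal J_l$ occurs, the flip changes one copy of each friend, and all friends are safe. Hence $\nu_k(\mathcal H\mid S_i=s)=1-O(\Delta^2r)$. The flip maps $\mathcal H$ to itself, so
\[
\frac{\nu_k(\mathcal H,\ S_i=1)}{\nu_k(\mathcal H,\ S_i=0)}=\frac{\theta_0}{1-\theta_0}.
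\]
It follows that
\begin{equation}\label{eq:S}
\nu_k(S_i=s)=\big(1+O(\Delta^2r)\big)\Pr(S_i=s\mid W=1).
\end{equation}

\medskip\noindent\textbf{(V) The degree.}
For $j\ne i$, exchange the degrees of $i$ and $j$ as follows. The user of larger degree hands her last $|D_i-D_j|$ half-edges to the other, and the pairing is kept. This is an involution that preserves $\Pr$. Apart from $i$, it affects only $j$ and the friends of $i$ and $j$. For each of them it changes $F-D/2$ by at most $2(\Delta-d)\le\tau/8$. So it preserves $K$ when these users are safe.

Let $M(k,k')$ be the sum over $j\ne i$ of the $\nu$-probability that $D_i=k$, $D_j=k'$ and the exchange preserves $K$. The involution shows that $M(k,k')=M(k',k)$. On $\mathcal T$, at most $(\Delta+1)rN$ users are unsafe or have an unsafe friend. With \eqref{eq:typ} and \eqref{eq:allJ}, this gives
\[
M(k,k')=\nu(D_i=k)\,N\big(\rho_{k'}+O(\Delta^2r)\big).
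\]
Hence the ratios $\nu(D_i=k)/\rho_k$ agree up to a factor $1+O(\Delta^2r/\rmin)=1+O(\sqrt r)$. Their $\rho$-average is $1$, so each of them is $1+O(\sqrt r)$. Combining this with \eqref{eq:C} and \eqref{eq:S} proves the lemma. \qed

\section{Proof of Theorem 1}

Fix $\sigma\in\Sigma$, and consider the best response to $\sigma_{-i}$ in $\mathbf R^\sigma$. By the definition of $\nu^x$, we have $v_x(s)=Z\,\nu^x(S_i=s,C_i=c)/\Pr(C_i=c)$. Put
\[
V=\frac{Z\rho_k\sqrt{\theta_0(1-\theta_0)}\,(\theta_*(1-\theta_*))^{k/2}}{\Pr(C_i=c)},\qquad
t_s=\frac{\ell_*}2\Big(z+(2s-1)\big(2\tau+\tfrac12\big)\Big).
\]
Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:v}
v_1(s)=Ve^{t_s}\big(1+O(\sqrt r)\big),\qquad v_0(s)=Ve^{-t_s}\big(1+O(\sqrt r)\big).
\end{equation}
Since $z$ and $\tau$ are integers, $|t_s|\ge\ell_*/4=\Omega(1/\tau)$. This dominates the error terms, so $v_1(s)-v_0(s)$ has the sign of $t_s$.

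\medskip\noindent\textbf{(I) Outside the window.}
If $|z|>2\tau$, both $t_0$ and $t_1$ have the sign of $z$. By Lemma~\ref{lem:br}(a), the unique best response is the majority of the copies.

\medskip\noindent\textbf{(II) Inside the window.}
Let $|z|\le2\tau$. We first bound $\Pr(C_i=c)$ from above. Call $h_l$ a \emph{repeat} if $\bar h_l$ is owned by $i$ or by the owner of some $\bar h_{l'}$ with $l'<l$. Let $L$ be the number of repeats. Given $W$ and a graph with $D_i=k$, the copies on the other half-edges are independent. So the conditional probability of $c$ is at most $(1-\theta_1)^{-L}2^{-k}\gamma^ke^{\ell_1|z|/2}$.

Reveal the partners one at a time. If $n=\Omega(N)$, each step creates repeats with probability $O(\Delta^2/N)$, and it creates at most two. The condition on $n$ fails with probability $e^{-\Omega(N)}$. Hence
\[
\E[(1-\theta_1)^{-L}\mid D_i=k]\le\big(1+O(\Delta^2/N)\big)^\Delta+e^{O(\Delta)-\Omega(N)}=O(1).
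\]
By exchangeability and the concentration of the degree counts, $\Pr(D_i=k)=\rho_k+O(r)\le2\rho_k$. Thus $\Pr(C_i=c)=O(\rho_k2^{-k}\gamma^de^{\ell_1\tau})$. Moreover,
\[
(4\theta_*(1-\theta_*))^{k/2}=\cosh(\ell_*/2)^{-k}\ge e^{-\Delta\ell_*^2/8}=\Omega(1).
\]
The choice of $Z$ now gives $g'(\epsilon)=O(\delta^2V)$.

In the window, $t_0<0<t_1$ and $|t_s|\le\ell_0$. So \eqref{eq:v} gives $\Omega(V/\tau)\le b_s\le O(V)$. Using $g(\epsilon)\le\epsilon g'(\epsilon)$, we get
\[
J(\epsilon)\le(b_0+b_1)\delta+\epsilon g'(\epsilon)=O(\delta V)<\min(b_0,b_1)
\]
and
\[
J'(\epsilon)\le-(b_0+b_1)\delta/4+g'(\epsilon)\le-\Omega(\delta V/\tau)+O(\delta^2V)<0 .
\]
By Lemma~\ref{lem:br}(b), the unique best response is SR with a level $\hat\xi>\epsilon$. By symmetry, $\hat\xi$ depends on $c$ only through $(k,f)$.

\medskip\noindent\textbf{(III) A fixed point.}
The number $V$ does not depend on $\sigma$, and $g(\hat\xi)\le J(\epsilon)=O(V)$. So all best-response levels lie in a fixed interval $[\epsilon,\bar\xi]$. The coefficients $v_x(s)$, including the normalizations $\Psi_x$, are continuous in the levels of $\sigma$. Hence so is the unique minimizer $\hat\xi$.

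By Brouwer's theorem, the map $\xi\mapsto\hat\xi$ has a fixed point in a finite product of copies of $[\epsilon,\bar\xi]$. The corresponding $\sigma$ is a strict BNE of $\mathbf R^\sigma$. Proposition~\ref{prop:acc} bounds its error. Finally,
\[
\E_\sigma R_i^\sigma(\mathbf X)\le\sum_{x\in\{0,1\}}Z\,\E_\sigma\psi(K_i^x)/\Psi_x=2Z,
\]
which is the stated bound on the payment. \qed

\section{Proof of Theorem 2}

Write $u=u(\sigma)$ and $\lambda=\E_\rho[D]/\Delta^2$. Implied constants depend only on $\theta_0$ and $\alpha$, and all $o(\cdot)$ terms are uniform in $\sigma$.

\medskip\noindent\textbf{(I) A more informative observation.}
For both values of $s$, we have $\sigma_j(x\mid s,c)\ge e^{-\zeta_j(c)}\sigma_j(x\mid0,c)$. So $X_j$ can be generated as follows. With probability $e^{-\zeta_j(C_j)}$, user $j$ is \emph{erased} and draws her report from $\sigma_j(\cdot\mid0,C_j)$. Otherwise she draws it from a residual law that depends on $(S_j,C_j)$.

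Let $\mathcal O$ consist of the degrees, all the group signals, the set $\mathcal U$ of erased users, and the signals of the users outside $\mathcal U$. The reports are a randomized function of $\mathcal O$. Writing $\Pr_w$ for probabilities given $W=w$, we obtain
\begin{equation}\label{eq:lecam}
P_e(\sigma)\ge\min_w\Pr_W(w)\sum_{o}\min\{\Pr_0(\mathcal O=o),\Pr_1(\mathcal O=o)\}.
\end{equation}

Let $Q$ be the law under which all $S_j$ and all $Y_h$ are independent fair bits, while degrees, noise and erasures are generated as before. By \eqref{eq:lik} and Lemma~\ref{lem:count}(a),
\begin{equation}\label{eq:ratio}
\frac{\Pr_1(\mathcal O=o)}{Q(\mathcal O=o)}\ge\frac{e^{-NE_0}}{(n+1)^2}\,
\E_Q\Big[e^{\ell_0\sum_j(S_j-1/2)}\one\{\mathbf Y\text{ is feasible}\}\ \Big|\ \mathcal O=o\Big].
\end{equation}
Call $o$ \emph{balanced} if each of the following is at most $N^{2/3}$ in absolute value:
\[
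n-N\E_\rho[D],\qquad |\mathcal U|-uN,\qquad \sum_j(F_j-D_j/2),\qquad \sum_{j\notin\mathcal U}(S_j-\tfrac12),\qquad \sum_{j\notin\mathcal U}D_j(S_j-\tfrac12).
\]
Under $Q$ the signals are independent of the erasures. By Hoeffding's inequality, $\mathcal O$ is balanced with $Q$-probability $1-o(1)$.

Fix a balanced $o$. Given $o$, the erased signals are fair bits. Independently of them and of each other, the $Y_h$ equal the observed copies with probability $1-\alpha$.

\medskip\noindent\textbf{(II) Tilting the erased signals.}
Let $t=a'\min\{1,\lambda/u\}$, where $a'\le\alpha/4$ is a small constant. Let $\mathcal S$ be the event that $\sum_{\mathcal U}(S_j-\frac12-t)$ and $\sum_{\mathcal U}D_j(S_j-\frac12-t)$ are both at most $N^{2/3}$ in absolute value. This event has probability $1-o(1)$ if the erased signals are Bernoulli$(\frac12+t)$. That law has relative entropy at most $4t^2$ from a fair bit, so a change of measure gives
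\[
Q(\mathcal S\mid o)\ge e^{-4t^2uN-o(N)} .
\]
On $\mathcal S$ we have $\sum_j(S_j-\frac12)=tuN+o(N)$. The number $n_1$ of half-edges with label $1$ satisfies $|n_1-n/2|\le tu\Delta N+o(N)$.

\medskip\noindent\textbf{(III) Feasibility.}
Fix signals in $\mathcal S$, and set aside one half-edge of each label. The sum of the other $Y_h$ has mean $n/2+o(N)$, and we require it to equal $n_1-1$. This is a deviation of $x$ per half-edge, where
\[
|x|\le tu\Delta/\E_\rho[D]+o(1)\le\alpha/2 .
\]
The sum consists of two independent binomial variables, with parameters $\alpha$ and $1-\alpha$. Split the deviation between them in proportion to their sizes, and use the standard bound
\[
\Pr(\mathrm{Bin}(M,\beta)=j)\ge(M+1)^{-1}\exp\Big(-\frac{(j-M\beta)^2}{M\beta(1-\beta)}\Big).
\]
The requirement then has probability at least $e^{-O(nx^2)-o(N)}\ge e^{-O((tu)^2/\lambda)N-o(N)}$.

On the two half-edges set aside, one of the assignments $(1,0)$ and $(0,1)$ gives the parity needed for feasibility. That assignment has probability at least $\alpha^2$.

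\medskip\noindent\textbf{(IV) Conclusion.}
For balanced $o$, the logarithm of the ratio in \eqref{eq:ratio} is at least
\[
-NE_0+tuN\big(\ell_0-4t-O(tu/\lambda)\big)-o(N).
\]
Both $t$ and $tu/\lambda$ are at most $a'$, so the bracket is at least $\ell_0/2$ for small $a'$. Also $tu=a'\min\{u,\lambda\}$. The same bound holds for $\Pr_0$, with $-t$ in place of $t$. Summing over balanced $o$ in \eqref{eq:lecam} proves the theorem with $a=a'\ell_0/2$. \qed

\section{Proof of Theorem 3}

Part (iii) follows from Theorem~\ref{thm:conv}.

\medskip\noindent\textbf{(I) Part (i).}
Pay nothing. Let each user report the majority of her first $d'$ copies, where $d'=2j+1$ is the largest odd number not exceeding $d$. This profile has no privacy cost, so it is a BNE.

Condition on signals with $p=q=\frac12+x$ and $x>0$, and put $y=(1-2\alpha)x$. Under $\E_q$ the reports are i.i.d.\ with a mean $\mu(y)$ that satisfies $\mu(0)=\frac12$ and
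\[
\mu'(y)=d'\binom{2j}{j}4^{-j}(1-4y^2)^j .
\]
This derivative is nonnegative, and it is $\Omega(\sqrt d)$ when $d'y^2\le1/4$. So $\mu-\frac12=\Omega(\sqrt d\,y)$ when $d'y^2\le1$. When $d'y^2\ge1$, Hoeffding's inequality gives $4(1-\mu)\le4e^{-2d'y^2}\le e^{-d'y^2/2}$. In both cases $4\mu(1-\mu)\le e^{-\Omega(dx^2)}$.

By the Chernoff bound and Lemma~\ref{lem:count}(b), the probability that at most half of the reports are $1$ is at most $(n+1)^{3/2}(4\mu(1-\mu))^{N/4}$. For $x\le0$ we bound it by $1$. Then \eqref{eq:lik} bounds the error given $W=1$ by
\[
(n+1)^{3/2}e^{-NE_0}\max_{x\ge0}e^{N(\ell_0x-\Omega(dx^2))}\le e^{-N(E_0-O(1/d))+o(N)} .
\]
The case $W=0$ is symmetric.

\medskip\noindent\textbf{(II) The upper bound in (ii).}
Apply Theorem~\ref{thm:main} with $\Delta=d$ and $\rmin=1$, and put $x=\sqrt{d\ln(1/\eta)}$. Since $d\le1/\eta$, we have $\epsilon=O(\ln(1/\eta))$, and hence $\tau=O(x)$. Since $\ln(1/\eta)\le d$, we also have $\epsilon=O(x)$. By the assumption on $g'$, the payment per user is at most $\gamma^de^{O(x)}$.

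\medskip\noindent\textbf{(III) The lower bound in (ii).}
Let $a_2$ be the constant of Theorem~\ref{thm:conv}, and take $a<a_2/2$. For large $N$, every profile that meets the target has $u(\sigma)\le u_0:=2\eta/a_2$. Draw a user $i$ and a vector $c\in\{0,1\}^d$ uniformly. By Markov's inequality, $\zeta_i(c)\le\ln2$ with probability at most $2u_0$.

Let $z_0$ be the largest integer of the same parity as $d$ with $z_0\le x/\sqrt2$. For small $a$ we have $0\le z_0<d$. Use the bound $\binom df\ge e^{dH(f/d)}/\sqrt{2d}$, where $H$ is the binary entropy in nats \cite[Lemma~17.5.1]{CT}. It shows that $z=z_0$ with probability at least
\[
e^{-z_0^2/d}/\sqrt{2d}\ \ge\ \sqrt{\eta/(2d)}\ \ge\ 4u_0 ,
\]
where the last step uses $\eta d\le a$. So at least a fraction $2u_0$ of the pairs $(i,c)$ have both $z=z_0$ and $\zeta_i(c)>\ln2$.

As $N\to\infty$, a user has $d$ distinct friends with probability tending to one. Hence each such $c$ has $\Pr(C_i=c)=\Omega(2^{-d}\gamma^de^{\ell_1z_0/2})$. A user can secure nonnegative utility by reporting $\bot$, so in a BNE her expected payment is at least her expected privacy cost. Therefore
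\[
\mathcal L(\mathcal P_e)/N\ \ge\ \Omega\big(\eta\,g(\ln2)\,\gamma^de^{\ell_1z_0/2}\big)\ \ge\ \Omega(\gamma^d)\exp\Big(\Big(\frac{\ell_1}{2\sqrt2}-\sqrt a\Big)x\Big),
\]
because $\ln(1/\eta)\le\sqrt a\,x$. Since $x\ge\sqrt{\ln(1/a)}$, the right-hand side is at least $\gamma^de^{ax}$ for small $a$. \qed

\section{Proof of Proposition 2}

We show that each user faces, approximately, a payment that depends only on her report and the state. Fix $i$. Let $\E^\circ$ refer to the market of the other $N-1$ users on their own $d$-regular configuration graph.

Conditioned on having no loop at $i$, the full graph can be generated from that smaller graph. Choose $d/2$ distinct oriented edges uniformly and in order, cut them, and attach their ends to the half-edges of $i$. The copies received at these ends are then redrawn from $S_i$. Loops at $i$ have probability $O(1/N)$. Given the loops, the same construction applies to the remaining half-edges of $i$.

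Let $\pi(c\mid y)$ equal $1-\alpha$ if $c=y$ and $\alpha$ otherwise, and let $C_h$ be the copy received at $h$. Let $\Gamma_s(y,y')$ be the average, over the oriented edges $(h,\bar h)$ of the smaller graph, of
\[
\one\{h\text{ has label }y,\ \bar h\text{ has label }y'\}\,\frac{\pi(C_h\mid s)\,\pi(C_{\bar h}\mid s)}{\pi(C_h\mid y')\,\pi(C_{\bar h}\mid y)} .
\]
These terms are bounded because $\alpha>0$. Let $\varphi\ge0$ be a function of the other users' types. The construction shows that, for $\mathbf y\in\{0,1\}^d$,
\begin{multline*}
\E\big[\varphi\,\one\{S_i=s,\ (Y_{h_1},\dots,Y_{h_d})=\mathbf y\}\mid W=w\big]\\
=\Pr(s\mid w)\,\E^\circ\Big[\varphi\cdot\Big(\prod_{l=1}^{d/2}\Gamma_s(y_{2l-1},y_{2l})+O(1/N)\Big)\ \Big|\ W=w\Big].
\end{multline*}
Here $\Pr(\cdot\mid w)$ is the law of a signal given $W=w$. The $O(1/N)$ term is uniform, and accounts for loops and for sampling the edges without replacement.

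Given $W=w$, the mean of $\Gamma_s(y,y')$ is $\Pr(y\mid w)\Pr(y'\mid w)+O(1/N)$. Changing one signal or one noise bit, or switching two edges, changes $\Gamma_s$ by $O(1/N)$. By Azuma's inequality (see \cite{Wormald} for pairings), a deviation of size $t$ has probability at most $2e^{-\Omega(t^2N)}$. If $\varphi\le e^{o(N)}$, we may let $t\to0$ slowly. The displayed expectation then equals
\[
(1+o(1))\,\Pr(s\mid w)\prod_l\Pr(y_l\mid w)\;\E^\circ[\varphi\mid W=w]+o(1).
\]

Take $\varphi$ to be the expectation of $R_i(x,\mathbf X_{-i})$ given the other users' types, and put $\bar R_x(w)=\E^\circ[\varphi\mid W=w]$. At least half of the users have expected payment $O(1)$ in equilibrium. A constant report has no privacy cost, so these users have $\bar R_x(w)=O(1)$ for all $x$ and $w$. After applying the noise on the half-edges of $i$, we find that for each of them
\[
v_x(s)=\kappa_c\Big[\Pr_W(1)\bar R_x(1)\,e^{((2s-1)\ell_0+z\ell_1)/2}+\Pr_W(0)\bar R_x(0)\,e^{-((2s-1)\ell_0+z\ell_1)/2}\Big]+o(1),
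\]
where $\kappa_c>0$ does not depend on $x$ or $s$.

Consider two different reports. The difference of their brackets can have opposite signs at $s=0$ and $s=1$ only if $z$ lies in a certain interval of length $2\ell_0/\ell_1$. There are three pairs of reports. Outside the three intervals, a single report maximizes the bracket for both values of $s$. That report earns within $o(1)$ of the largest possible payment and has no privacy cost. So in equilibrium $g(\zeta_i(c))=o(1)$, and hence $\zeta_i(c)=o(1)$.

For large $d$, the three intervals contain at most half of the vectors $c\in\{0,1\}^d$. Thus $u(\sigma)\ge\frac14-o(1)$, and Theorem~\ref{thm:conv} completes the proof. \qed

\end{document}
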